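# A sharp threshold for stable coexistence in Gaussian random multi-player multi-strategy games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable internal equilibria of the replicator dynamics of a symmetric $d$-player $n$-strategy game with independent standard normal payoffs. Firstly, we show that their expected number is
$$(d-1)^{\frac{n-1}{2}}\exp\Big(-\frac{\pi}{3\sqrt3}\,n^{3/2}+O(n\ln n)\Big),$$
uniformly in $n,d\ge2$. Secondly, we prove that as $d\to\infty$ their existence has a sharp threshold at $n=\frac{27}{4\pi^2}(\ln d)^2$. Thirdly, we show that for large $n$ the expected number is carried by very uneven frequency vectors, which follow an explicit rank–abundance law. For internal evolutionarily stable strategies the threshold is much lower, at $n=2\log_3 d$. As a consequence, we obtain the decay rate of the probability that a Lotka–Volterra system with independent standard normal coefficients has a feasible and stable equilibrium.

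## 1 Introduction

### 1.1 Motivation

In evolutionary game theory, a community of $n$ types that all persist at constant frequencies is an internal equilibrium of the replicator dynamics [22]. Such a state can be observed only if it is stable. When the payoffs are unknown, one draws them at random and asks what is typical [17, 19].

Duong and Han [12, 13] approached this problem through random polynomials. In [13] they expressed the density of equilibria of a $d$-player two-strategy game through Legendre polynomials. They also showed that the expected number $SE(n,d)$ of stable internal equilibria satisfies $SE(2,d)=d^{1/2+o(1)}$. The leading constant follows from [8], since with two strategies half of the equilibria are stable on average [19].

For many strategies, the available results count all equilibria, stable or not. Their mean number was conjectured in [13] to be of order $(d-1)^{(n-1)/2}$. For asymmetric games it equals $2^{1-n}(d-1)^{(n-1)/2}$ [14]. Stability has been studied in small random games [19, 26] and through deterministic constructions [9]. Evolutionarily stable strategies (ESS) have been studied in random two-player games [18, 20]. To our knowledge, the behaviour of $SE(n,d)$ for growing $n$ was not known, even for $d=2$.

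Two effects compete. Larger groups create more equilibria, while more types make each equilibrium less likely to be stable, as in May's work [23]. This leads to the following question.

**How many strategies can a random $d$-player game hold in a stable internal equilibrium, and where do such equilibria lie?**

A natural guess is that the answer has order $\ln d$. There are roughly $d^{n/2}$ equilibria, and a matrix of independent Gaussian entries is stable with probability $e^{-\Theta(n^2)}$. See [2, 7] for the rate in the complex case, and [5] for related counts of equilibria. The guess turns out to be right for ESS and wrong for dynamical stability.

The reason is that the Jacobian matrix is weighted by the frequencies. Widely separated weights can stabilise a matrix, an observation that goes back to Fisher and Fuller [15]. (See [16] for random weights in self-regulated ecosystems.) Uneven equilibria are rare, but they are so much more often stable that they dominate the count. We compute the optimal balance between these two effects.

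### 1.2 Main results

All results concern symmetric games with independent standard normal payoffs. They also hold if the payoff *differences* are independent standard normals, which is the assumption of [13, Lemma 1]. Let $Z(n,d)$ be the number of locally asymptotically stable internal equilibria, so that $SE(n,d)=\mathbb E Z(n,d)$. Throughout,
$$N=n-1,\qquad m=d-1,\qquad \kappa=\frac{\pi}{3\sqrt3}.$$
The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise.

1. In Theorem 1, we prove that $\ln SE(n,d)=\frac N2\ln m-\kappa N^{3/2}+O(n\ln n)$ for all $n,d\ge2$. Corollary 1 treats two-player games and Lotka–Volterra systems.
2. In Theorem 2, we let $d\to\infty$ and locate the threshold for $Z(n,d)\geq1$ at
$$n=\frac{27}{4\pi^2}(\ln d)^2+O(\ln d\,\ln\ln d).$$
Below the threshold we also find the typical value of $\ln Z(n,d)$.
3. In Theorem 3, we determine the ordered frequencies at almost all stable equilibria, on a logarithmic scale and for large $n$.
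4. In Theorem 4, we show that the threshold for internal ESS is $n=(2+o(1))\log_3d$ as $d\to\infty$.

The central step is Proposition 1, which maximises the product of $\det D$ and the probability that $GD$ is stable. Here $G$ is a Gaussian matrix and $D$ is a diagonal contraction. Its proof starts from a method of Dedieu and Shub [11] for counting invariant subspaces.

### 1.3 Organisation of the paper

Section 2 describes the model and the density of equilibria. Section 3 solves the random matrix problem. Section 4 contains the four theorems, and Section 5 discusses them. Several technical proofs are given in the appendix.

## 2 Preliminaries: replicator dynamics and random polynomials

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the order on symmetric matrices. The letter $G$ denotes an $N\times N$ matrix of independent standard normal entries. We use three sets of real $N\times N$ matrices:
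$$\mathcal S=\{M:\text{all eigenvalues of }M\text{ have negative real part}\},$$
$$\mathcal N=\{M:M+M^T\prec0\},\qquad \mathcal G_K=\{M:\|M\|\le n^K,\ \|M^{-1}\|\le n^K\}.$$

### 2.1 Replicator dynamics

Let $k=(k_1,\dots,k_n)$, with $\sum k_i=m$, count the strategies of the co-players, and let $\alpha^i_k$ be the payoff of strategy $i$. At frequencies $x$ the fitness of strategy $i$ is $w_i(x)=\sum_k\alpha_k^i\binom mk x^k$. The replicator equation is $\dot x_i=x_i(w_i-\sum_jx_jw_j)$.

Put $t_i=x_i/x_n$ and $u_i=\ln t_i$ for $i\le N$. In the interior of the simplex the equation becomes
$$\dot u_i=w_i-w_n=x_n^m\sum_k\beta^i_k\binom mk e^{k\cdot u},\qquad \beta^i_k=\alpha^i_k-\alpha^n_k. \tag{1}$$
In scalar products and moments we identify $k$ with $(k_1,\dots,k_N)$.

We can write $\beta_k=\Gamma\zeta_k$, where the $\zeta_k$ are independent standard normal vectors in $\mathbb R^N$. For independent payoffs $\Gamma=(I+\mathbf 1\mathbf 1^T)^{1/2}$, and for independent payoff differences $\Gamma=I$. In both cases
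$$I\preceq\Gamma\preceq\sqrt n\,I,\qquad \det\Gamma\le\sqrt n. \tag{2}$$

A state $x$ is an ESS if $\sum_i(x_i-y_i)w_i(y)>0$ for all $y\neq x$ near $x$. We shall need the positive definite matrix $H(u)=(\partial x_i/\partial u_j)=(x_i\delta_{ij}-x_ix_j)_{i,j\le N}$.

### 2.2 Random polynomial theory

Define
$$\psi(u)=\ln\sum_k\binom mk^2e^{2k\cdot u},\qquad p_u(k)=\binom mk^2e^{2k\cdot u-\psi(u)}.$$
Let $\mu(u)$ and $\Sigma(u)\succ0$ be the mean and covariance of the law $p_u$. Then $\nabla\psi=2\mu$ and $\nabla^2\psi=4\Sigma$. The right-hand side of (1) is a positive scalar function times $\Gamma X(u)$, where
$$X(u)=\sum_k\zeta_k\sqrt{p_u(k)},\qquad X'(u)=\sum_k\zeta_k(k-\mu(u))^T\sqrt{p_u(k)}.$$
Thus $X(u)$ and $G(u):=X'(u)\Sigma(u)^{-1/2}$ are independent and have independent standard normal entries. The Kac–Rice formula [4, Theorems 6.2 and 6.4, Proposition 6.5] gives the following.

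**Lemma 1.** *For a Borel set $\mathcal A$, the expected number of zeros $u$ of $X$ with $(u,G(u))\in\mathcal A$ is $\int_{\mathbb R^N}\rho_{\mathcal A}(u)\,du$, where*
$$\rho_{\mathcal A}(u)=(2\pi)^{-N/2}\sqrt{\det\Sigma(u)}\ \mathbb E\big[|\det G|\,\mathbf 1_{\mathcal A}(u,G)\big]. \tag{3}$$

At an equilibrium, the Jacobian of (1) is a positive multiple of $\Gamma G(u)\Sigma^{1/2}$. By Lemma 1, almost surely every internal equilibrium is hyperbolic, and the symmetric part of $H\Gamma G(u)\Sigma^{1/2}$ is nonsingular there. Expanding the ESS condition to second order, we obtain almost surely
$$u\text{ is stable}\iff G(u)\Sigma^{1/2}\Gamma\in\mathcal S,\qquad u\text{ is an ESS}\iff \Sigma^{-1/2}H\Gamma G(u)\in\mathcal N. \tag{4}$$

Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the ordered frequencies.

**Lemma 2 (Global bounds on the covariance).** *For all $n,d\ge2$:*

1. *$\|\Sigma(u)\|\le m$;*
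2. *$\int_{\mathbb R^N}\det(\Sigma(u)/m)^{1/(2n)}\,du\le n(2n)^N$;*
3. *the $j$-th largest eigenvalue of $\Sigma(u)/m$ is within a factor $n^C$ of $\min\{x_{(j+1)},\,mx_{(j+1)}^2\}$.*

*Proof.* See Appendix 6.2. ∎

We always have $\rho_{\mathcal A}\le\sqrt{N!\det\Sigma}$. Writing $\rho_{\mathcal A}=\rho_{\mathcal A}^{1-1/n}\rho_{\mathcal A}^{1/n}$, we deduce that
$$\sup\rho_{\mathcal A}\le m^{N/2}b\quad\Longrightarrow\quad\int\rho_{\mathcal A}\le n^{Cn}m^{N/2}b^{1-1/n}. \tag{5}$$

The next lemma says that every covariance profile occurs on a reasonably large set.

**Lemma 3 (Prescribing the covariance).** *There is an absolute $C_0\geq1$ with the following property. Let $D$ be diagonal with diagonal entries in $(0,1]$. Then there are a cube $Q\subset\mathbb R^N$ of half-side $\vartheta=n^{-C_0}$ and a number $\lambda\in[mn^{-C},m]$ such that*
$$\lambda D^2\preceq\Sigma(u)\preceq(1+1/n)\lambda D^2\qquad(u\in Q).$$
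*If $D=I$, the condition number of $H(u)$ is also at most $1+1/n$ on $Q$.*

*Proof.* See Appendix 6.3. ∎

## 3 Stability of weighted random matrices

For $D=\operatorname{diag}(D_1,\dots,D_N)$ with $1\ge D_1\ge\dots\ge D_N>0$, put
$$\Phi(D)=\det D\cdot\mathbb E\big[|\det G|\,\mathbf 1_{\mathcal S}(GD)\big].$$
Put also $L_j=\frac{\pi}{2\sqrt3}(\sqrt N-\sqrt{N-j})$ and $L=L_N$.

**Proposition 1.**

(a) *Every such $D$ satisfies $\Phi(D)\le n^{Cn}e^{-\kappa N^{3/2}}$.*

(b) *Some such $D$ satisfies $\det D\cdot\mathbb P(GD\in\mathcal S,\ G\in\mathcal G_4)\ge n^{-Cn}e^{-\kappa N^{3/2}}$.*

(c) *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, the bound $\Phi(D)\ge e^{-(\kappa+\delta)N^{3/2}}$ implies $|\ln D_j+L_j|\le\varepsilon\sqrt N$ for all $j\le(1-\varepsilon)N$.*

We first prove three lemmas and then the proposition.

### 3.1 Invariant flags and an extremal inequality

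Let $\nu_1+\dots+\nu_r=N$. A flag of type $\nu$ is a chain $V$ of subspaces $0=V_0\subset\dots\subset V_r=\mathbb R^N$ with $\dim V_i/V_{i-1}=\nu_i$. A matrix that preserves $V$ induces a map on each quotient. The *triangular factor* of an invertible matrix is the upper triangular matrix with positive diagonal in its QR decomposition.

The following is a real version, for flags, of the integration formula of Dedieu and Shub [11]. The case of a single real subspace appears in [1].

**Lemma 4.** *Let $A$ be invertible. Let $O,U\in O(N)$ and $R_i\in O(\nu_i)$ be independent and Haar distributed. Let $T_1,\dots,T_r$ be the diagonal blocks of the triangular factor $T$ of $AU$, and let $B_i=R_iT_i$. Let $h\ge0$ be a Borel function of $r$ matrices that depends only on their spectra. Then*
$$\mathbb E\sum_{V:\,OAV=V}h(\text{induced maps})=\mathbb E\big[h(B_1,\dots,B_r)\,J\big],$$
*where the sum is over flags of type $\nu$ and*
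$$J=\prod_{i<j}\ \prod_{z\in\operatorname{spec}B_i}\ \prod_{z'\in\operatorname{spec}B_j}\Big|1-\frac{z'}z\Big|.$$

*Proof.* See Appendix 6.4. ∎

The constant $\kappa$ comes from the next inequality.

**Lemma 5.** *Let $z_j=-e^{-s_j+\mathrm i\theta_j}$ with $0\le s_1\le\dots\le s_N$ and $|\theta_j|\le\pi/2$. Let $J$ be the product of $|1-z_j/z_i|$ over $i<j$, with at most $N$ factors omitted. For every real $f\in H^1(\mathbb R)$,*
$$-\ln J\ge\sum_jf(s_j)-\frac{12}{\pi^2}\int(f^2+f'^2)-C\sqrt n\,\|f\|_\infty-Cn\ln n. \tag{6}$$
*In particular, $J\prod_j|z_j|\le n^{Cn}e^{-\kappa N^{3/2}}$.*

*Proof.* Let $q=e^{-1/n}$. For $|z|\le1$ we have $|1-z|\le q^{-1/2}|1-qz|$ and $1\le|1-qz|/(1-q)$. We use the first bound on the factors of $J$ and the second to insert the omitted ones. Expanding the logarithms gives
$$-\ln J\ge\sum_{k\ge1}\frac{q^k}{2k}\sum_{i,j}e^{-k|s_i-s_j|}\cos k(\theta_i-\theta_j)-Cn\ln n,$$
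where the terms $i=j$ have been absorbed in the error. The kernel $e^{-k|s-s'|}$ is positive definite, so the sine terms may be dropped:
$$-\ln J\ge\sum_{k\ge1}\frac{q^k}{2k}F_k-Cn\ln n,\qquad F_k=\sum_{i,j}e^{-k|s_i-s_j|}\cos k\theta_i\cos k\theta_j .$$
This kernel is the reproducing kernel for the norm $\|f\|_k^2=\frac1{2k}\int(f'^2+k^2f^2)$. Hence
$$\Big|\sum_jf(s_j)\cos k\theta_j\Big|\le\|f\|_k\sqrt{F_k}.$$

Let $\phi$ be the $2\pi$-periodic function equal to $1$ on $[-\frac\pi2,\frac\pi2]$ and to $\frac{12}{\pi^2}(\theta-\pi)^2-2$ on $[\frac\pi2,\frac{3\pi}2]$. It is continuous and even, with mean zero. So $\phi=\sum_{k\ge1}b_k\cos k\theta$, where
$$\sum_kk^2b_k^2=\frac1\pi\int_0^{2\pi}\phi'^2=\frac{48}{\pi^2}.$$
By Cauchy–Schwarz, $\sum|b_k|(1-q^{k/2})\le C/\sqrt n$. Since $\phi(\theta_j)=1$,
$$\sum_jf(s_j)-C\sqrt n\|f\|_\infty\le\sum_kq^{k/2}|b_k|\,\|f\|_k\sqrt{F_k}\le\sum_k\frac{q^k}{2k}F_k+\sum_k\frac k2b_k^2\|f\|_k^2 .$$
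The last sum is at most $\frac14\sum k^2b_k^2\int(f^2+f'^2)$. This proves (6).

Now take $f_0(s)=(L-s)_+$ for $s\ge0$ and $f_0(s)=Le^s$ for $s<0$. Then $s_j+f_0(s_j)\ge L$, and $\frac{12}{\pi^2}\int(f_0^2+f_0'^2)=\frac13NL+O(n)$. Since $\frac23NL=\kappa N^{3/2}$, the last assertion follows. ∎

**Lemma 6.** *Let $\mathcal C\in\{\mathcal S,\mathcal N\}$ and let $A,A'$ be invertible. Suppose each ordered singular value of $A'$ is at least the corresponding one of $A$, and $|\det A'|\le n^b|\det A|$. Then*
$$\mathbb P(GA'\in\mathcal C,\ G\in\mathcal G_{K+b})\ge n^{-bN}\,\mathbb P(GA\in\mathcal C,\ G\in\mathcal G_K).$$
*These probabilities depend only on the singular values of $A'$ and $A$.*

*Proof.* The set $\mathcal C$ is invariant under orthogonal conjugation. The set $\mathcal G_K$ and the law of $G$ are invariant under orthogonal multiplication on either side. This proves the last claim.

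We may therefore assume $A'=SA$ with $S\succeq I$ diagonal and $\det S\le n^b$. The map $G\mapsto GS^{-1}$ sends the event on the right into the event on the left. It has Jacobian $(\det S)^{-N}$ and does not decrease the Gaussian density. ∎

### 3.2 The upper bound and the optimal weights

*Proof of Proposition 1(a).* The matrix $\hat G=G/\|G\|_F$ is independent of $\|G\|_F$, and $\mathbb E\|G\|_F^N\le n^N$. Put $A=D\hat G$. Since $OA$ is similar to $\hat GOD$,
$$\Phi(D)\le n^N\,\mathbb E\big[|\det A|\,\mathbf 1_{\mathcal S}(OA)\big].$$

By the real Schur decomposition, a matrix in $\mathcal S$ preserves a flag with the following three properties:

- each block carries one real eigenvalue or one conjugate pair;
- all eigenvalues lie in the left half-plane;
- their moduli are nonincreasing along the flag.

Let $h_\nu$ be the indicator of these properties for type $\nu$. There are at most $2^N$ types, and Lemma 4 gives
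$$\Phi(D)\le n^N\sum_\nu\mathbb E\Big[h_\nu\,J\prod_j|z_j|\Big]. \tag{7}$$
Here $z_1,\dots,z_N$ are the eigenvalues of $B_1,B_2,\dots$ in order. Since $\|B_i\|\le\|A\|\le1$, Lemma 5 bounds the integrand by $n^{Cn}e^{-\kappa N^{3/2}}$. ∎

*Proof of Proposition 1(c).* Consider a sequence with $N\to\infty$ and $\Phi(D)\ge e^{-(\kappa+\delta_N)N^{3/2}}$, where $0\le\delta_N\to0$. It suffices to show that $-\ln D_j=L_j+o(\sqrt N)$ uniformly in $j\le(1-\varepsilon)N$.

In (7), let $\Delta_k$ be the absolute value of the leading $k\times k$ minor of $\hat GU$. The volume spanned by the first $k$ columns of $D\hat GU$ is $\prod_{j\le k}T_{jj}$. Hence, whenever $k$ ends a block,
$$\Delta_k\prod_{j\le k}D_j\le\prod_{j\le k}|z_j|\le\prod_{j\le k}D_j. \tag{8}$$

The absolute value of a $k\times k$ Gaussian determinant is a product of independent variables $\chi_1,\dots,\chi_k$. It follows that $\mathbb E\Delta_k^{-1/2}\le n^{Cn}$. Put $\delta'_N=4\delta_N+N^{-1/4}$. By Markov's inequality and Lemma 5, the event $\min_k\Delta_k<e^{-\delta'_NN^{3/2}}$ contributes $o(\Phi(D))$ to (7). So there are a type and an outcome for which $h_\nu=1$ and
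$$\min_k\Delta_k\ge e^{-o(N^{3/2})},\qquad J\prod_j|z_j|\ge e^{-(\kappa+o(1))N^{3/2}}.$$

For this outcome apply (6) with $f=f_0+\tau L\,g(\cdot/L)$, where $g\in C_c^1(0,1)$ and $\tau\in\mathbb R$ are fixed. After division by $NL$ we get
$$\tau\Big(\frac1N\sum_jg(s_j/L)-\int_0^12(1-s)g(s)\,ds\Big)\le\tau^2\int g^2+o(1).$$
Let $N\to\infty$, and then let $\tau\to0$ from both sides. The empirical law of the $s_j/L$ therefore converges to the probability density $2(1-s)$ on $[0,1]$. Its quantiles give $s_j=L_j+o(\sqrt N)$, uniformly in $j\le(1-\varepsilon/2)N$.

By (8), the sequences $s_j$ and $-\ln D_j$ have the same average, up to $o(\sqrt N)$, over any run of whole blocks of length about $\varepsilon'N$. The sequence $-\ln D_j$ is nondecreasing and nonnegative. So its $j$-th term is at most the average over the next such run. It is at least the average over the previous run, or at least zero if there is no room for one. Since $|L_j-L_{j'}|\le\sqrt{|j-j'|}$, letting $\varepsilon'\to0$ finishes the proof. ∎

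### 3.3 The lower bound

We choose the weights at random, as singular values of a product of Wishart factors. The triangular factor of such a product has an explicit law, as in Newman's computation of Lyapunov exponents [24]. The parameters are chosen to reproduce the profile $L_j$.

*Proof of Proposition 1(b).*

**Step 1: the weights.** Let $p_l=N+3l^2$ for $0\le l\le N$. Put $W_0=G/\sqrt N$. For $l\geq1$ put $W_l=(G_l^TG_l/p_l)^{1/2}$, where the $G_l$ are independent $p_l\times N$ standard Gaussian matrices. Let $Y=W_1\cdots W_N$ and $A=W_0Y$.

Take QR decompositions of the factors of $AU$ from right to left. By orthogonal invariance, the triangular factor of $AU$ is a product $T=T^{(0)}\cdots T^{(N)}$ of independent matrices. By Bartlett's decomposition, $\sqrt{p_l}\,T^{(l)}$ has independent entries. They are standard normal above the diagonal, and the $j$-th diagonal entry from the bottom has law $\chi_{j+3l^2}$.

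Put $\Xi_1=-\ln\det(Y/\|Y\|)\ge0$. We have $\mathbb E\|Y\|_F^2=N$ and $\mathbb E\ln\chi_a^2\ge\ln a-2/a$. Also
$$\sum_{l\ge1}\ln\frac{N+3l^2}{j+3l^2}\le\int_0^\infty\ln\frac{N+3l^2}{j+3l^2}\,dl=\frac\pi{\sqrt3}(\sqrt N-\sqrt j).$$
Summing over $j\le N$ gives
$$\mathbb E\,\Xi_1\le\tfrac\kappa2N^{3/2}+Cn\ln n. \tag{9}$$

**Step 2: the blocks.** We use the type with $r=\lfloor N/2\rfloor$ blocks of size two, preceded by one block of size one if $N$ is odd. In this proof we number the $2\times2$ blocks $T_1,\dots,T_r$ from the bottom. Put $y_i=\frac12\ln\det T_i$.

By the duplication formula, a product of independent $\chi_{a+1}$ and $\chi_a$ variables has the Gamma law of shape $a$. So the $y_i$ are independent, and $y_i$ has the law of
$$\tilde y_i=\frac12\sum_{l=0}^N\ln\frac{\gamma_l(2i-1+3l^2)}{p_l}.$$
Here $\gamma_l(a)$ is the $a$-th partial sum of a sequence of independent standard exponential variables, and different $l$ use independent sequences.

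With probability $\frac12$ the matrix $R_i$ is a rotation. In that case $\operatorname{tr}(R_iT_i)$ equals $\tau_i$ times the cosine of a uniform angle, where $2e^{y_i}\le\tau_i\le\sqrt2\|T_i\|_F$. Therefore, given $T$, the block $R_iT_i$ has eigenvalues $-e^{y_i\pm\mathrm i\theta_i}$ with a density in $\theta_i\in(0,\pi/2)$ of at least
$$\frac{e^{y_i}\sin\theta_i}{\pi\tau_i}. \tag{10}$$

The $i$-th block $M$ of $T^{(l)}$ satisfies $\mathbb EM^TM=\frac{2i+3l^2}{p_l}I$. Moreover $\mathbb E\ln\gamma_l(a)\ge\ln(a+1)-2/a$. Hence
$$\mathbb E\|T_i\|_F^2=2\prod_l\frac{2i+3l^2}{p_l},\qquad 2\,\mathbb Ey_i\ge\sum_l\ln\frac{2i+3l^2}{p_l}-C.$$
By Jensen's inequality,
$$\mathbb E(\ln\tau_i-y_i)\le C. \tag{11}$$

**Step 3: the angles.** Let $\theta$ be uniform on $(0,\frac\pi2)$ with probability $\frac12$, and uniform on $(\frac\pi2-\frac1n,\frac\pi2)$ otherwise. Its density is at most $n$, and $\mathbb E\ln\sin\theta\ge-C$. The numbers $a_k=\mathbb E\cos k\theta$ satisfy $|a_k|\le\min\{1,Cn/k\}$. They are within $\min\{1,k/n\}$ of
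$$a_k^0=\frac{\sin(k\pi/2)}{\pi k}+\frac{\cos(k\pi/2)}2 .$$
The odd and the even terms of $\sum(a_k^0)^2/k^2$ each sum to $\pi^2/96$. Thus
$$\sum_k\frac{a_k^2}{k}\le C\ln n,\qquad\sum_k\frac{a_k^2}{k^2}\le\frac{\pi^2}{48}+\frac{C\ln n}n. \tag{12}$$

Apply Lemma 4 with $h$ the indicator that all eigenvalues are distinct and lie in the left half-plane. A matrix with distinct eigenvalues preserves at most $N!$ flags of a given type.

Each factor of $J$ is at least $|z-z'|/\max\{|z|,|z'|\}$. So two blocks $i,j$ contribute at least
$$\prod_{\pm,\pm}\big|1-e^{-|y_i-y_j|}e^{\mathrm i(\pm\theta_i\pm\theta_j)}\big|.$$
If $\theta_i,\theta_j$ are independent copies of $\theta$, the mean logarithm of this product is $-4\sum_k\frac{a_k^2}ke^{-k|y_i-y_j|}$. The block of size one, if present, is negative with probability $\frac12$ and contributes at least $\prod_i\sin^2\theta_i$.

We now use (10) to replace the law of the angles by that of independent copies of $\theta$, and apply Jensen's inequality. For fixed $A$ this gives
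$$\mathbb P_O(OA\in\mathcal S)\ge n^{-Cn}\,\mathbb E_Ue^{-\Xi_2}, \tag{13}$$
where
$$\Xi_2=\sum_i(\ln\tau_i-y_i)+4\sum_{k\ge1}\frac{a_k^2}k\sum_{j<i}e^{-k|y_i-y_j|}\ \ge0 .$$

**Step 4: the radii.** Write $e^{-k|s-s'|}=\langle\varphi(s),\varphi(s')\rangle$ in a Hilbert space. By independence and convexity,
$$\mathbb E\sum_{i\ne j}e^{-k|y_i-y_j|}\le\Big\|\sum_i\mathbb E\varphi(y_i)\Big\|^2\le\mathbb E\Big\|\sum_i\varphi(\tilde y_i)\Big\|^2=r+2\sum_{j<i}\mathbb Ee^{-k(\tilde y_i-\tilde y_j)}.$$

The variables $\ln(\gamma_l(a+1)/\gamma_l(a))$ are independent and exponential, with means $1/a$. So the increments $\tilde y_i-\tilde y_{i-1}$ are independent. Each is a sum of independent exponential variables whose means add up to at least
$$\omega_i=\sum_{l=0}^N\frac1{2i+3l^2}\ge\frac\pi{2\sqrt{6i}}-\frac1{3N}.$$
Therefore $\mathbb Ee^{-k(\tilde y_i-\tilde y_{i-1})}\le(1+k\omega_i)^{-1}$. Since $\omega_i$ decreases with $i$, a geometric series gives
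$$\sum_{j<i}\mathbb Ee^{-k(\tilde y_i-\tilde y_j)}\le\frac1{k\omega_i}\qquad\text{for each } i.$$
Also $1/\omega_i\le2\sqrt{6i}/\pi+C$, so $\sum_{i\le r}1/\omega_i\le\frac{2}{\sqrt3\,\pi}N^{3/2}+CN$. Together with (11) and (12), this yields
$$\mathbb E\,\Xi_2\le4\cdot\frac{\pi^2}{48}\cdot\frac2{\sqrt3\,\pi}N^{3/2}+Cn\ln n=\tfrac\kappa2N^{3/2}+Cn\ln n. \tag{14}$$

**Step 5: conclusion.** Each row of $G^{-1}$ has length distributed as $1/\chi_1$. Hence
$$\mathbb P(G\notin\mathcal G_4)\le N^2n^{-8}+N^{3/2}n^{-4}\le1/n.$$
Replacing $G$ by $OG$ changes neither its law nor the event $G\in\mathcal G_4$. By (13) and Jensen's inequality on that event,
$$\mathbb E\big[e^{-\Xi_1}\mathbf 1_{\mathcal G_4}(G)\mathbf 1_{\mathcal S}(GY)\big]\ge n^{-Cn}\,\mathbb E\big[\mathbf 1_{\mathcal G_4}(G)e^{-\Xi_1-\Xi_2}\big]\ge n^{-Cn}\exp\Big(-\frac{\mathbb E(\Xi_1+\Xi_2)}{1-1/n}\Big).$$
By (9) and (14) this is at least $n^{-Cn}e^{-\kappa N^{3/2}}$. Some value of $Y$ does at least as well as the average. We take for $D$ the singular values of $Y/\|Y\|$. ∎

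## 4 Multi-player multi-strategy games

### 4.1 Asymptotic behaviour of the expected number of stable equilibria

**Theorem 1 (Asymptotic behaviour of $SE(n,d)$).** *For the Gaussian games of Section 2.1 and all $n,d\ge2$,*
$$\Big|\ln SE(n,d)-\frac{n-1}2\ln(d-1)+\frac{\pi}{3\sqrt3}(n-1)^{3/2}\Big|\le Cn\ln n .$$

*Proof.* Let $\rho$ be the density (3) of stable equilibria. Let $D(u)$ be the diagonal matrix of singular values of $\Sigma(u)^{1/2}\Gamma/\sqrt{nm}$. They are at most $1$, by (2) and Lemma 2. By (4),
$$\rho(u)\le(nm)^{N/2}\,\Phi(D(u)). \tag{15}$$
The upper bound follows from Proposition 1(a) and (5).

For the lower bound, take $D$ from Proposition 1(b), and take $Q$ and $\lambda$ from Lemma 3. For $u\in Q$, the singular values of $\lambda^{-1/2}\Sigma^{1/2}\Gamma$ dominate those of $D$. The ratio of the determinants is at most $\sqrt{en}\le n^2$, so Lemma 6 applies. Put
$$\mathcal A=\{(u,M):\ u\in Q,\ M\in\mathcal G_6,\ M\Sigma(u)^{1/2}\Gamma\in\mathcal S\}.$$
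We have $|\det M|\ge n^{-6N}$ on $\mathcal G_6$, and $\sqrt{\det\Sigma}\ge\lambda^{N/2}\det D$ on $Q$. Therefore
$$\rho_{\mathcal A}(u)\ge n^{-Cn}m^{N/2}e^{-\kappa N^{3/2}}\qquad(u\in Q). \tag{16}$$
Since $Q$ has volume at least $n^{-C_0N}$, the theorem follows. ∎

**Corollary 1.** *Each of the following events has probability $\exp(-\frac{\pi}{3\sqrt3}n^{3/2}+O(n\ln n))$:*

1. *a two-player $n$-strategy game with independent standard normal payoffs has a stable internal equilibrium;*
2. *the Lotka–Volterra system $\dot t_i=t_i(b_i+\sum_ja_{ij}t_j)$ for $n-1$ species, with independent standard normal $b_i$ and $a_{ij}$, has a stable equilibrium with all $t_i>0$.*

*Proof.* For $d=2$ there is almost surely at most one internal equilibrium, so the probability is $SE(n,2)$. With $\Gamma=I$, equation (1) is the Lotka–Volterra system up to a change of time. ∎

### 4.2 The threshold for stable coexistence

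A large mean does not by itself imply existence. The next proposition supplies that step.

**Proposition 2.** *Fix $K\ge1$ and write $\Lambda=\ln d$. There is a constant $C_K$ with the following property. Let $2\le n\le\Lambda^2$, and let $Q$ be the cube of Lemma 3 for a matrix $D\succeq e^{-\Lambda^4}I$. Let $\mathcal A\subset Q\times\mathcal G_K$ be a Borel set with $\rho_{\mathcal A}\ge\rho_0\ge\Lambda^{C_Kn}$ on $Q$. Then, with probability $1-o(1)$, at least $\rho_0\Lambda^{-C_Kn}$ zeros of $X$ satisfy $(u,G(u))\in\mathcal A$. The error tends to zero as $d\to\infty$, uniformly in $n$, $D$ and $\mathcal A$.*

*Proof.* See Appendix 6.5. ∎

**Theorem 2 (Sharp threshold).** *Let $n_*=\frac{27}{4\pi^2}(\ln d)^2$. There is an absolute $C_1$ such that the following hold for the Gaussian games of Section 2.1 as $d\to\infty$, uniformly in $n$.*

1. *If $2\le n\le n_*-C_1\ln d\,\ln\ln d$, then with probability tending to one $Z(n,d)\ge1$ and*
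$$\ln Z(n,d)=\frac{n-1}2\ln(d-1)-\frac\pi{3\sqrt3}(n-1)^{3/2}+O(n\ln\ln d).$$
2. *If $n\ge n_*+C_1\ln d\,\ln\ln d$, then $\mathbb P(Z(n,d)\ge1)\le e^{-n}$.*

*Proof.* Note that $\kappa\sqrt{n_*}=\Lambda/2$ and $n_*<\Lambda^2$. In the first case,
$$\frac\Lambda2-\kappa\sqrt N\ge\frac{\kappa^2(n_*-N)}{\Lambda}\ge\kappa^2C_1\ln\Lambda .$$
For large $C_1$, the right-hand side of (16) therefore exceeds $\Lambda^{C_Kn}$ with $K=6$. The matrix $D$ used there satisfies $D_N\ge\det D\ge e^{-Cn^{3/2}}\ge e^{-\Lambda^4}$. Proposition 2 gives the lower bounds on $Z$. The upper bound follows from Theorem 1 and Markov's inequality.

In the second case, Theorem 1 gives $\ln SE\le N(\frac\Lambda2-\kappa\sqrt N+C\ln n)$. The bracket is decreasing in $n$ for large $n$. If $C_1$ is large, it is at most $-2$ at $n=n_*+C_1\Lambda\ln\Lambda$. Hence $SE\le e^{-2N}\le e^{-n}$. ∎

**Remark 1.** For large $d$ the number of stable equilibria first rises and then falls with $n$. The main term in Theorem 2 is largest at $n\sim\frac3{\pi^2}(\ln d)^2$. A typical game of that size has $\exp\big((1+o(1))(\ln d)^3/(2\pi^2)\big)$ stable internal equilibria.

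### 4.3 Distribution of the stable equilibria

Call $x$ *$\varepsilon$-typical* if, for all $j\le(1-\varepsilon)n$,
$$\Big|\ln\min\{x_{(j)},\,(d-1)x_{(j)}^2\}+\frac\pi{\sqrt3}\big(\sqrt n-\sqrt{n-j}\big)\Big|\le\varepsilon\sqrt n .$$
The minimum is simply $x_{(j)}$ whenever $x_{(j)}\ge1/(d-1)$.

**Theorem 3 (Rank–abundance law).** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_0$ such that the following hold for the Gaussian games of Section 2.1.*

1. *If $n\ge n_0$ and $d\ge2$, the expected number of stable internal equilibria that are not $\varepsilon$-typical is at most $e^{-\delta n^{3/2}}SE(n,d)$.*
2. *If $d\to\infty$ and $(\ln\ln d)^3\le n\le n_*-C_1\ln d\,\ln\ln d$, the proportion of stable internal equilibria that are $\varepsilon$-typical tends to one in probability.*

*Proof.* By (2) and Lemma 2(3),
$$2\ln D_j(u)=\ln\min\{x_{(j+1)},mx_{(j+1)}^2\}+O(\ln n).$$
Also $x_{(1)}\ge1/n$. Apply Proposition 1(c) with $\varepsilon/3$. It gives $\delta>0$ such that, for large $n$, we have $\Phi(D(u))\le e^{-(\kappa+2\delta)N^{3/2}}$ at every point that is not $\varepsilon$-typical. The first claim follows from (15), (5) and Theorem 1.

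The second claim follows from the first, Markov's inequality and Theorem 2, because $n\ln\ln d=o(n^{3/2})$ in that range. ∎

### 4.4 Evolutionarily stable strategies

Let $q_N=\mathbb P(G\in\mathcal N)$, the probability that a GOE matrix is negative definite. It is known that
$$\ln q_N=-\Big(\frac{\ln3}4+o(1)\Big)N^2 . \tag{17}$$
The constant was computed in [10], and the underlying large deviation principle is proved in [6]; see also [3, Section 2.6].

**Theorem 4 (Threshold for internal ESS).** *For the Gaussian games of Section 2.1, the expected number of internal ESS is $m^{N/2}q_N\,e^{O(n\ln n)}$. Fix $\varepsilon>0$ and let $d\to\infty$. The probability that an internal ESS exists tends to one uniformly in $2\le n\le(2-\varepsilon)\log_3d$. It tends to zero uniformly in $n\ge(2+\varepsilon)\log_3d$.*

*Proof.* We first show that $\mathbb P(AG\in\mathcal N)\le q_N$ for every invertible $A$. We may take $A$ positive and diagonal. Then $AG$ is congruent to $A^{1/2}GA^{-1/2}$. The symmetric part of this matrix has independent entries on and above the diagonal. Their variances are $1$ on the diagonal and at least $\frac12$ off it. So it has the law of $W+B$, where $W=(G+G^T)/2$ and $B$ is an independent symmetric matrix with zero diagonal.

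The function $B\mapsto\mathbb P(W+B\prec0)$ is log-concave, by Prékopa's theorem [25]. It is invariant under conjugation by diagonal sign matrices, and these conjugates of $B$ average to $0$. Its value at $B$ is therefore at most its value $q_N$ at $0$.

By (3), (4) and Hölder's inequality, the density of ESS is at most $n^{Cn}m^{N/2}q_N^{1-1/n}$. The upper bound on the mean now follows from (5) and (17).

For the lower bound, note that $\mathcal N$ is a cone, so $\mathbb P(G\in\mathcal N,\ \|G\|_F\le2n)\ge\frac34q_N$. The shift $G\mapsto G-I/n$ sends this event into $\mathcal N\cap\mathcal G_3$. It lowers the Gaussian density by a factor of at most $e^{3\sqrt n}$.

Take $Q$ from Lemma 3 with $D=I$. For $u\in Q$, rescale $H\Sigma^{-1/2}$ so that its least singular value is $1$. Then $\Gamma H\Sigma^{-1/2}$ has singular values at least $1$ and determinant at most $n^3$. Transposing the criterion (4) and applying Lemma 6 with $A=I$, we find that ESS with $G(u)\in\mathcal G_6$ have density at least $n^{-Cn}m^{N/2}q_N$ on $Q$. This proves the formula for the mean.

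The two limits follow from (17), using Proposition 2 below the threshold and Markov's inequality above it. ∎

## 5 Discussion and outlook

Larger groups do allow more strategies to coexist, but slowly. For large $d$, a Gaussian $d$-player game has a stable internal equilibrium up to about $0.68(\ln d)^2$ strategies. It has an internal ESS only up to about $1.82\ln d$ strategies. Between these values a typical game has many stable internal equilibria, and none of them is an ESS. The ESS criterion thus underestimates the possible diversity by a factor of order $\ln d$.

Stability also selects the shape of the community. With independent payoffs the model treats all strategies alike, yet the logarithms of the frequencies at a typical stable equilibrium spread over a range of order at least $\sqrt n$.

Our results are asymptotic, and we have not determined the term of order $n\ln n$, which matters at moderate sizes. The proofs rely on Gaussian payoffs, and we do not know whether the constants are universal. We have not treated boundary equilibria, or attractors such as cycles, which might sustain more strategies than equilibria can.

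## 6 Appendix

### 6.1 Moments and Legendre polynomials

The law $p_u(k)$ is proportional to $\prod_{i\le n}x_i^{2k_i}/k_i!^2$. Shifting the summation index shows that $\mathbb Ek_i^2=t_i^2\,\mathbb Ek_n^2$.

The law of $k_i$ is proportional to $x_i^{2a}h(m-a)/a!^2$, where $h$ is a convolution of positive log-concave sequences. Such a convolution is log-concave [21]. So $g(a)=(a+1)\mathbb P(k_i=a+1)/\mathbb P(k_i=a)$ is nonincreasing. Chebyshev's association inequality gives $\mathbb Ek_i(k_i-1)=\mathbb E\,k_ig(k_i)\le\mu_i^2$. Hence
$$\Sigma_{ii}\le\mu_i\le\min\{mt_i,\ m^2t_i^2\}. \tag{18}$$

Let $\eta_s(t)$ and $v_s(t)$ be the mean and variance of the law proportional to $\binom sa^2t^{2a}$ on $\{0,\dots,s\}$. Then $t\eta_s'=2v_s$. Also $v_s(t)=\pi^2t^2f_{2,s+1}(t)^2$, where $f_{2,s+1}$ is the two-strategy density of [13]. We use three facts from that paper.

- There are $r_l>0$ with $v_s(t)=\sum_{l=1}^sr_lt^2/(t^2+r_l)^2$ [13, Proposition 1]. Thus $|tv_s'|\le2v_s$.
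- The ratio $v_s(t)/s^2$ is nonincreasing in $s$ [13, Theorem 5]. By integration, so is $\eta_s(t)/s^2$.
- For $t<1$ and $y=\frac{1+t^2}{1-t^2}$, the Legendre polynomials satisfy $\sum_a\binom sa^2t^{2a}=(1-t^2)^sP_s(y)$ and $P_s(y)^2\le P_{s-1}(y)P_{s+1}(y)$ [13, Lemmas 3 and 4].

Differentiating the identity in the third fact gives $\eta_s/s=\frac12(1-P_{s-1}(y)/P_s(y))$. This is nondecreasing in $s$. Consequently, for $t<1$ and $1\le s\le m$,
$$0\le\eta_s-\eta_{s-1}\le2\eta_s/s\le2\eta_m/m\le2t. \tag{19}$$

Now let $t\le\frac14$, and let $a$ have the law above with $s=m$. Weighting this law by $a^2$ gives the law for $m-1$ shifted by one. Hence
$$\operatorname{Cov}(a^2,a)=(1+\eta_{m-1}-\eta_m)\,\mathbb Ea^2\ge\tfrac12\max\{\eta_m,\eta_m^2\}.$$
On the other hand, $\operatorname{Cov}(a^2,a)=\frac t2v_m'+2\eta_mv_m\le(1+2\eta_m)v_m$. Also $\eta_m+\eta_m^2\ge\mathbb Ea^2=t^2\mathbb E(m-a)^2\ge m^2t^2(1-t)^2$. We conclude that
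$$v_m(t)\ge\tfrac16\eta_m(t)\quad(t\le\tfrac14),\qquad v_m(t)\ge c\min\{mt,m^2t^2\}\quad(t\le1). \tag{20}$$
The range $\frac14\le t\le1$ of the second bound follows from $|tv_m'|\le2v_m$.

Finally, put $s_i=k_i+k_n=m-\sum_{j\le N,\,j\ne i}k_j$. Given $(k_j)_{j\le N,\,j\ne i}$, the variable $k_i$ has mean $\eta_{s_i}(t_i)$ and variance $v_{s_i}(t_i)$.

### 6.2 Proof of Lemma 2

Part 1 follows from $\operatorname{tr}\Sigma\le\sum\mu_i\le m$.

Changing the reference strategy transforms $u$ and $k$ by affine maps of determinant $\pm1$. Their linear parts, and the inverses of these, have norm at most $n$. So we may assume that $x_n$ is the largest frequency, at the cost of a factor $n$ in part 2 and $n^2$ in part 3. Then all $u_i\le0$, and $x_i\le t_i\le nx_i$.

By Hadamard's inequality and (18), $\det(\Sigma/m)\le\prod e^{u_i}$. Integration gives part 2.

For part 3, the upper bound follows from $\Sigma\preceq N\operatorname{diag}(\Sigma_{ii})$ and (18). For the lower bound, $\mathbb Ek_n^2$ is the largest of the $\mathbb Ek_j^2$, so it is at least $m^2/n^2$. By conditioning, for every vector $\xi$ and every $i$,
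$$\xi^T\Sigma\xi\ge\xi_i^2\,\mathbb Ev_{s_i}(t_i)\ge\xi_i^2\,v_m(t_i)\,\mathbb Es_i^2/m^2\ge n^{-2}\xi_i^2\,v_m(t_i).$$
Average over $i$, and apply (20) and the min–max principle. ∎

### 6.3 Proof of Lemma 3

Suppose that $\tau=\sum_{i\le N}t_i\le\frac14$, and put $\bar v_i=v_m(t_i)$. We claim that
$$(1-Cn^2\sqrt\tau)\operatorname{diag}(\bar v_i)\preceq\Sigma\preceq(1+Cn^2\sqrt\tau)\operatorname{diag}(\bar v_i). \tag{21}$$

By (18), $\mathbb Es_i\ge m(1-\tau)$ and $\operatorname{Var}s_i\le Nm\tau$. By (19) and (20),
$$\operatorname{Var}\eta_{s_i}(t_i)\le4\big(\eta_m(t_i)/m\big)^2Nm\tau\le24N\tau^2\bar v_i .$$
Also $\Sigma_{jj}\le\mu_j\le\eta_m(t_j)\le6\bar v_j$. For $j\ne i$ it follows that
$$|\Sigma_{ij}|=|\operatorname{Cov}(\eta_{s_i}(t_i),k_j)|\le12\sqrt N\,\tau\sqrt{\bar v_i\bar v_j}.$$

On the diagonal, $\Sigma_{ii}=\mathbb Ev_{s_i}(t_i)+\operatorname{Var}\eta_{s_i}(t_i)$, and $\mathbb Ev_{s_i}(t_i)\ge(1-\tau)^2\bar v_i$. For an upper bound, let $h>0$ and $s\le m$. The facts in Appendix 6.1 give
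$$2he^{-2h}v_s(t)\le\eta_s(t)-\eta_s(te^{-h})\le\eta_m(t)-\frac{s^2}{m^2}\eta_m(te^{-h})\le2he^{2h}v_m(t)+\Big(1-\frac{s^2}{m^2}\Big)\eta_m(t).$$
Taking $h=\sqrt\tau$ and averaging over $s=s_i$ gives $\mathbb Ev_{s_i}(t_i)\le(1+C\sqrt\tau)\bar v_i$. These bounds on the entries prove (21).

Let $\lambda'=cm\vartheta^2$, with $c\le1$ from (20). By continuity there are $t_i^*\in(0,\vartheta]$ with $v_m(t_i^*)=\lambda'D_i^2$. If $D=I$ we take them all equal. Let $Q$ be the cube of half-side $\vartheta$ centred at $u^*=(\ln t_i^*)$.

On $Q$ we have $\tau\le3n\vartheta$ and $|\ln(\bar v_i/(\lambda'D_i^2))|\le2\vartheta$. If $C_0$ is large, (21) shows that $\Sigma$ lies between $(1-\frac1{3n})\lambda'D^2$ and $(1+\frac1{3n})\lambda'D^2$. We take $\lambda=(1-\frac1{3n})\lambda'$.

The eigenvalues of $H$ lie between $\min_{i\le N}x_i-\tau\max_{i\le N}x_i$ and $\max_{i\le N}x_i$. For $D=I$ the ratio of these bounds is at least $e^{-2\vartheta}-\tau$, which proves the last claim. ∎

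### 6.4 Proof of Lemma 4

Let $\mathcal H=\prod_iO(\nu_i)$. Cut the flag manifold $O(N)/\mathcal H$ into finitely many pieces, each with a smooth choice of adapted orthonormal frame $U=U(V)$. Let $AU=\tilde UT$ be the QR decomposition.

We have $OAV=V$ if and only if $O=UR\tilde U^T$ for some $R\in\mathcal H$, and this $R$ is unique. In that case $U^T(OA)U=B:=RT$, which has diagonal blocks $B_i$. We compute the Jacobian of the map $(V,R)\mapsto O$.

Put $\Omega=U^TdU$ and $\Theta=\tilde U^Td\tilde U$. Differentiation gives
$$T\Omega T^{-1}=\Theta+dT\,T^{-1},\qquad U^T(dO\,O^T)U=\Omega+dR\,R^T-R\Theta R^T.$$
Let the subscript $-$ denote the strictly block lower triangular part. Then
$$\big(U^T(dO\,O^T)U\big)_-=\Omega_--(B\Omega_-B^{-1})_- .$$
The block diagonal part is $dR\,R^T$ plus terms that depend only on the variation of $V$.

The map $M\mapsto(BMB^{-1})_-$ on strictly block lower triangular matrices is triangular when the blocks are ordered by distance from the diagonal. Its diagonal parts are $M_{ji}\mapsto B_jM_{ji}B_i^{-1}$ for $i<j$. Their eigenvalues are the ratios $z'/z$ in the statement. So the Jacobian is $J$.

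The volumes used here are given by the independent entries of $dO\,O^T$, $\Omega_-$ and $dR\,R^T$. They satisfy $\operatorname{vol}O(N)=\operatorname{vol}(O(N)/\mathcal H)\operatorname{vol}\mathcal H$. The area formula now gives the identity with $U=U(V)$ and $V$ uniform.

Changing the adapted frame multiplies each $T_i$ on both sides by orthogonal matrices. This does not change the law of the spectra of the $R_iT_i$. So $U$ may be taken Haar distributed. ∎

### 6.5 Proof of Proposition 2

We apply the second moment method to small, well separated cells. Throughout, $d$ is large. Put $\sigma_i=\sqrt\lambda D_i$ and $S=\operatorname{diag}(\sigma_i)$, so that $S^2\preceq\Sigma\preceq2S^2$ on $Q$. Set
$$\ell_i=\min\Big\{\frac\vartheta2,\frac1{n\sigma_i}\Big\},\qquad R=\Lambda^5,\qquad\epsilon=\Lambda^{-2K-9}.$$

Let $u^*$ be the centre of $Q$. Consider the points $a$ with $a_i-u_i^*\in R\ell_i\mathbb Z$ and $|a_i-u_i^*|\le\vartheta/2$ for all $i$. In direction $i$ there are at least $\vartheta/(2R\ell_i)$ and at most $d$ values. The cell of $a$ is the box $|u_i-a_i|\le\epsilon\ell_i$.

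Let $Z_a$ count the zeros in this cell with $(u,G(u))\in\mathcal A$, and let $Z'=\sum_aZ_a$. The cells are disjoint subsets of $Q$ with total volume at least $(\epsilon\vartheta/R)^N$. For a suitable $C_K$, therefore,
$$\mathbb EZ'\ge\Lambda\cdot\rho_0\Lambda^{-C_Kn}\ge\Lambda. \tag{22}$$

**Different cells.** Let $u,u'$ lie in different cells. The centres differ in some direction $i$, and necessarily $\ell_i=1/(n\sigma_i)$ in that direction. Hence $|S(u-u')|\ge R/(2n)\ge\Lambda^3/2$. Since $\nabla^2\psi\succeq4S^2$ on $Q$,
$$\sum_k\sqrt{p_u(k)p_{u'}(k)}=\exp\Big(\psi\big(\tfrac{u+u'}2\big)-\tfrac{\psi(u)+\psi(u')}2\Big)\le e^{-|S(u-u')|^2/2}\le e^{-\Lambda^6/8}.$$
Moreover $|\Sigma^{-1/2}(k-\mu)|\le2m/\min_i\sigma_i\le e^{2\Lambda^4}$ on $Q$. So every covariance between an entry of $(X(u),G(u))$ and an entry of $(X(u'),G(u'))$ has absolute value at most $e^{-\Lambda^5}$.

Each of these two vectors is standard normal, of dimension at most $\Lambda^4$. On $(\{0\}\times\mathcal G_K)^2$ all coordinates are bounded by $\Lambda^{2K}$. Their joint density there is consequently at most $1+o(1)$ times the product of their densities. The Kac–Rice formula for $(u,u')\mapsto(X(u),X(u'))$ gives
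$$\mathbb EZ_aZ_{a'}\le(1+o(1))\,\mathbb EZ_a\,\mathbb EZ_{a'}\qquad(a\ne a'). \tag{23}$$

**One cell.** Fix $a$ and write $\mu=\mu(a)$. For $|h_i|\le\ell_i$ we have $a+h\in Q$ and $|Sh|\le\frac12$. Define
$$F(h)=\sum_k\zeta_k\sqrt{p_a(k)}\,e^{(k-\mu)\cdot h}=\gamma(h)X(a+h),$$
where $\ln\gamma(h)^2=\psi(a+h)-\psi(a)-\nabla\psi(a)\cdot h$. This last quantity lies in $[0,1]$. Since $\nabla\mu=2\Sigma$, we also have $|\mu_i(a+h)-\mu_i|\le2\sigma_i$. Hence
$$\sum_kp_a(k)\frac{(k_i-\mu_i)^2}{\sigma_i^2}e^{2(k-\mu)\cdot h}=\gamma(h)^2\,\frac{\Sigma_{ii}(a+h)+(\mu_i(a+h)-\mu_i)^2}{\sigma_i^2}\le6e. \tag{24}$$

Expand an entry of $F'(h)S^{-1}$ as $\sum_bg_b\prod_j(h_j/\ell_j)^{b_j}$, over multi-indices $b$. The coefficients $g_b$ are centred Gaussian variables. For each $j$ with $b_j>0$ use the inequality $(y^{b_j}/b_j!)^2\le e^{2y}+e^{-2y}$, with $y=\ell_j(k_j-\mu_j)$. Then (24) gives $\operatorname{Var}g_b\le6e\cdot2^{|b|}$.

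Let $\omega$ be the supremum of $\|(F'(h)-F'(0))S^{-1}\|$ over $|h_i|\le\epsilon\ell_i$. By Minkowski's inequality, for $q\ge2$,
$$(\mathbb E\omega^q)^{1/q}\le CN^2\sqrt q\sum_{b\ne0}(2\epsilon)^{|b|}\le CN^3\epsilon\sqrt q .$$
Taking $q=\Lambda^4$ gives $\mathbb P(\omega\ge n^{-K}/2)\le e^{-\Lambda^4}$.

Suppose that $a+h_0$ is counted by $Z_a$. Then $F'(h_0)S^{-1}=\gamma(h_0)G(a+h_0)\Sigma^{1/2}S^{-1}$ has least singular value at least $n^{-K}$. If $\omega<n^{-K}/2$, integration along segments shows that $F$ has no other zero in the cell. So $\mathbb P(Z_a\ge2)\le e^{-\Lambda^4}$. By Bézout's theorem $Z_a\le m^N$, and therefore
$$\sum_a\mathbb EZ_a(Z_a-1)\le d^{3N}e^{-\Lambda^4}\le e^{3\Lambda^3-\Lambda^4}=o(1). \tag{25}$$

By (22), (23) and (25), $\operatorname{Var}Z'=o((\mathbb EZ')^2)$. Chebyshev's inequality gives $Z'\ge\frac12\mathbb EZ'\ge\rho_0\Lambda^{-C_Kn}$ with probability $1-o(1)$. ∎
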